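\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\normfro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mat{A}}
\newcommand{\Hk}{\mat{H}}
\newcommand{\mP}{\mat{P}}
\newcommand{\mC}{\mat{C}}
\newcommand{\mY}{\mat{Y}}
\newcommand{\mF}{\mat{F}}
\newcommand{\mX}{\mat{X}}
\newcommand{\vv}{\mat{v}}
\newcommand{\vg}{\mat{g}}
\newcommand{\ve}{\mat{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\va}{\boldsymbol{\alpha}}
\newcommand{\vb}{\boldsymbol{\beta}}
\newcommand{\cE}{\mathcal{E}}
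\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fL}{\mathfrak{L}}

\title{Smoothed Weighted Automata Are Learnable\\ from Random Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning weighted automata from random labeled strings is intractable
in the worst case, even under the uniform distribution. We show that
an inverse-polynomial random perturbation removes this hardness, for
every alphabet and every known product distribution, with no rank,
observability or mixing assumption. A layered automaton with arbitrary
bounded transitions is learnable in polynomial time once its final
weights are perturbed, and the guarantee tolerates an arbitrarily
large misspecification of the labels. A layered probabilistic
automaton with perturbed transitions is learnable in polynomial time
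from one bit per string of a fixed length. An automaton with cycles is
learnable in quasi-polynomial time once its initial and final weights
are perturbed. The algorithms recover all the states of the automaton
from a single random combination of them, by taking a tangent space to
the set of functions of low Hankel rank.
\end{abstract}

\section{Introduction}

A weighted finite automaton (WFA) assigns a real number to a string by
multiplying one matrix per symbol. The model contains deterministic
automata (DFAs) and probabilistic automata, and it reappears in machine
learning in the form of linear second-order recurrent networks and
tensor trains \cite{RLP19}.

Balle and Mohri \cite{BM16} proved that a random sample of polynomial
size carries enough information to learn a WFA with bounded weights,
also when the labels do not come from an automaton. They closed with
the computational question, and noted that no setting had been
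identified in which learning general WFAs is tractable. Some
restriction is needed. Under cryptographic assumptions DFAs cannot be
learned in polynomial time \cite{KV94}, not even under the uniform
distribution \cite{DV21}. Spectral algorithms
\cite{HKZ09,BDR09,BM12,RLP19} avoid the difficulty by assuming that a
small, known block of the Hankel matrix already exposes every state
with good conditioning. Finding such a block is the hard part of the
problem.

We answer the question in the framework of smoothed analysis
\cite{ST04}. An adversary chooses an automaton, Gaussian noise of
standard deviation $\sigma$ is added once to some of its weights, and
the learner receives i.i.d.\ labeled strings whose symbols are drawn
independently from known distributions. It asks no queries. Let $n$ be
the width of the automaton, $k$ the size of the alphabet and $L$ the
maximum length, and suppose that weights and labels are polynomially
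bounded in the sense of Section~\ref{sec:prelim}.
Theorem~\ref{thm:learn} gives the following.
\begin{enumerate}
\item Every layered WFA with perturbed \emph{final weights} is
  learnable to accuracy $\varepsilon$ in time
  $\mathrm{poly}(n,k,L,1/\sigma,1/\varepsilon)$. The transitions remain
  adversarial. The adversary may also add an arbitrary function to the
  labels, and the learner then competes with the best choice of final
  weights.
\item Every layered probabilistic automaton with perturbed transitions
  is learnable in the same time from strings of length exactly $L$,
  each labeled by one bit.
\item Every WFA, with or without cycles, whose initial and final
  weights are perturbed is learnable in time
  $(nkL/\sigma)^{O(\log L)}/\varepsilon^2$.
\end{enumerate}

Each state of an automaton defines a function of the prefix read so
far. If a known space $V$ contains the state functions at length $t-1$,
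then a known space of dimension $k\dim V$ contains those at length $t$.
To continue, the learner must discard most of this larger space, and
the labels reveal only \emph{one} linear combination $y$ of the $n$
functions that it has to keep. Our first observation is that this is
enough. All combinations of the states have low Hankel rank, so they
form a linear space inside the variety of low-rank functions. The
tangent space of the variety at a generic $y$ therefore contains every
state, and it has polynomial dimension.

A tangent space computed from an estimate of $y$ may amplify the
estimation error by a polynomial factor, which we can afford only for a
few rounds. This leads to the third result. For the first two we take
the tangent space after shrinking the singular values of the Hankel
matrices. Shrinkage is non-expansive, and a Gaussian integration by
parts then shows that the errors of successive rounds add up and are
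never multiplied (Lemma~\ref{lem:key}).

\paragraph{Related Work.}
The closest precedent is the work of Freund et al.\ \cite{FKRRSS97},
who learn DFAs with an arbitrary graph and random state labels from
random walks on which every prefix is labeled. Cheng \cite{Cheng26}
recently learned random DFAs in polynomial time from one label per
word. Both results concern deterministic automata, whose finitely many
states can be told apart by signatures. The state of a WFA is a vector,
and one has to find linear dependencies among such vectors. Algorithms
for hidden Markov models need full rank \cite{MR05,HKZ09} or structural
conditions on the transitions \cite{SKLV17}. Generic models are
identifiable from short windows \cite{HGKD16}, and the smoothed
analysis of \cite{BCPV19} is polynomial when the dimension of the
observations is at least a fixed power of the number of states. These
works treat the unsupervised problem, which we do not address. With
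queries, DFAs, WFAs and hidden Markov models are learnable in the worst
case \cite{Angluin87,BBBKV00,LM24}. Smoothing the input distribution
was proposed in \cite{KST09}; we perturb the target instead. We know of
no earlier polynomial-time guarantee for real-weighted automata with
adversarial transitions from random examples.

Several of our tools are known. The exact form of the first observation
goes back, for matrices, to Flanders \cite{Flanders62}. Tangent spaces
of tensor trains are described in \cite{HRS12,LOV15}, and shrinking all
the unfoldings of a tensor in turn is due to Bachmayr and Schneider
\cite{BS17}. Compressions that preserve inner products with low-rank
tensors are used in agnostic quantum tomography \cite{BBK25,CC26}, and
Stein's identity was applied to singular value shrinkage for risk
estimation in \cite{CST13}.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:models}
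defines the three smoothed models. Section~\ref{sec:tools} develops
tangent spaces and shrinkage. Sections~\ref{sec:layered}
and~\ref{sec:general} show how to recover the states of layered and of
general automata. The learning bounds are derived in
Section~\ref{sec:bounds}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weighted Automata and Hankel Matrices}

Let $\Sigma$ be an alphabet with $k\ge2$ symbols. A WFA
$A=\langle\va,\vb,\{\A_a\}\rangle$ with $n$ states computes
$f_A(x)=\va^\top\A_x\vb$, where $\A_x=\A_{x_1}\cdots\A_{x_t}$ for
$x=x_1\cdots x_t$. A \emph{layered} WFA of length $L$ and width $n$ has
an initial vector $\va\in\R^n$, matrices $\A_{t,a}\in\R^{n\times n}$
for $1\le t\le L$, and final vectors $\vb_t\in\R^n$ for $0\le t\le L$.
Its \emph{state maps} are the row vectors
\[
\Phi_t(x)=\va^\top\A_{1,x_1}\cdots\A_{t,x_t}\enspace,
\]
and it computes $f_A(x)=\Phi_{|x|}(x)\vb_{|x|}$. It is thus an acyclic
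WFA with $n(L+1)$ states. We write $\Phi_t\vv$ for the function
$x\mapsto\Phi_t(x)\vv$. On strings of length at most $L$, every WFA
with $n$ states can be unrolled into a layered one of width $n$.

Let $B\ge1$. A layered WFA is \emph{$B$-bounded} if all the vectors
$\Phi_t(x)$ and $\vb_t$ have Euclidean norm at most $B$, and all the
products $\A_{s,x_s}\cdots\A_{t,x_t}$ have operator norm at most $B$. A
WFA is $B$-bounded if its unrolling is. The classes
$\mathcal{A}_{n,p,1}$ of \cite{BM16}, which include DFAs and automata
with stochastic or orthogonal matrices, are $\sqrt n$-bounded for every
$p$.

Fix known distributions $D_1,\ldots,D_L$ of full support on $\Sigma$.
Let $\cK_t=L^2(D_t)$ and $\cH_t=\cK_1\otimes\cdots\otimes\cK_t$, with
$\cH_0=\R$. Norms, distances and orthogonal projections $\Pi_U$ of
functions refer to these $L^2$ spaces. Consider more generally a space
$\cE=\cE_1\otimes\cdots\otimes\cE_t$ with subspaces
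$\cE_s\subseteq\cK_s$. For $w\in\cE$ and $1\le s<t$, let $\Hk_s(w)$ be
the matrix of $w$ in orthonormal bases of
$\cE_1\otimes\cdots\otimes\cE_s$ (rows) and
$\cE_{s+1}\otimes\cdots\otimes\cE_t$ (columns). Up to a change of
basis, this is the block of the Hankel matrix of $w$ on prefixes of
length $s$, with rows and columns scaled by the square roots of their
probabilities. We have $\normfro{\Hk_s(w)}=\norm w$, and we set
$\rank(w)=\max_s\rank\Hk_s(w)$.

A function computed on $\Sigma^t$ by a layered WFA of width $n$ has
rank at most $n$, and conversely. We call a function \emph{explicit}
when it is given by a layered WFA, and a subspace explicit when it is
given by explicit functions that span it. The following operations on
explicit functions take polynomial time \cite{Oseledets11}: evaluation,
linear combinations, inner products, the singular value decomposition
(SVD) of $\Hk_s(w)$, and reduction of the width to the rank. One can
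also \emph{round} $w$ to rank $n$, which produces $\widehat w$ with
$\rank(\widehat w)\le n$ and
\begin{equation}\label{eq:round}
\norm{\widehat w-w}\le\sqrt t\,\norm{w^*-w}
\quad\text{for every $w^*$ of rank at most $n$}\enspace.
\end{equation}
As is usual for spectral algorithms, running times count operations on
real numbers. Gaussian variables can be drawn exactly, and the SVD of a
given matrix is computed exactly at polynomial cost.

\subsection{Learning Scenario}

The learner receives i.i.d.\ examples $(x,z)$, with $z\in\R$, from a
distribution $D$. The law of $x$ is either
$D^{=L}=D_1\times\cdots\times D_L$ or the distribution $D^{\le L}$ that
picks $t\in\{0,\ldots,L\}$ uniformly and then draws $x$ from
$D_1\times\cdots\times D_t$. Each string carries one label. The
\emph{regression function} is $y(x)=\E[z\mid x]$, and $D$ is
\emph{$M$-bounded}, with $M\ge1$, if $\E[z^2\mid x]\le M^2$ for all
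$x$. We write $\norm f_D^2=\E[f(x)^2]$. The squared loss of $f$ equals
$\norm{f-y}_D^2$ up to an additive constant. For a general loss $\ell$
we write $\fL_D(f)=\E[\ell(f(x),z)]$.

\begin{lemma}\label{lem:proj}
Let $D$ be $M$-bounded and let $w_1,\ldots,w_N$ be an orthonormal basis
of a space $U$ for $\norm\cdot_D$. Let $\widehat c_i$ be the mean of
$z\,w_i(x)$ over $m$ examples. Then
$\E\norm{\sum_i\widehat c_iw_i-\Pi_Uy}_D^2\le NM^2/m$.
\end{lemma}
\begin{proof}
The variable $z\,w_i(x)$ has mean $\ip y{w_i}$ and second moment at
most $M^2$.
\end{proof}

\section{Classes of Smoothed Automata}\label{sec:models}

Let $0<\sigma\le1$. In each of the following models the perturbation is
drawn once, before the sample, and is hidden from the learner.

\paragraph{Model I: layered automata.}
The adversary chooses a $B$-bounded layered WFA $A$ and any function
$h\colon\Sigma^{\le L}\to\R$. The automaton $\widetilde A$ is obtained
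by replacing each $\vb_t$ with $\vb_t+\vg_t$, for independent
$\vg_t\sim\cN(0,\sigma^2\mat I)$. Strings are drawn from $D^{\le L}$
and the regression function is $f_{\widetilde A}+h$.

\paragraph{Model II: probabilistic automata.}
The adversary chooses a probability vector $\va$, stochastic matrices
$\mP_{t,a}$ and a vector $\vb\in[0,1]^n$. Let
$\mC=\mat I-\one\one^\top/n$. The perturbed matrices are
$\widetilde\mP_{t,a}=\mP_{t,a}+\mat G_{t,a}\mC$, where the matrices
$\mat G_{t,a}$ have independent $\cN(0,\sigma^2)$ entries, so that rows
still sum to one. Strings are drawn from $D^{=L}$ and the label is a
bit with mean
\[
\widetilde f(x)=\va^\top\widetilde\mP_{1,x_1}\cdots
\widetilde\mP_{L,x_L}\vb\enspace.
\]

\paragraph{Model III: general automata.}
The adversary chooses a $B$-bounded WFA $A$. The automaton
$\widetilde A=\langle\widetilde\va,\widetilde\vb,\{\A_a\}\rangle$ is
obtained by adding independent $\cN(0,\sigma^2\mat I)$ vectors to $\va$
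and $\vb$. Strings are drawn from $D^{\le L}$ with $D_1=\cdots=D_L$,
and the regression function is $f_{\widetilde A}$.

\medskip
An outcome of the perturbation is \emph{admissible} if the resulting
distribution is $M$-bounded (Models I and III) or if the perturbed
matrices are non-negative (Model II). An algorithm succeeds \emph{with
confidence $1-\delta$} if the probability that the outcome is
admissible and the algorithm fails is at most $\delta$. Admissibility
is a mild requirement. If $|h|$ and the standard deviation of the label
noise are at most $B$, it holds with probability $1-\delta$ for an $M$
polynomial in $n,L,B,1/\delta$. In Model II it holds with probability
$1-\delta$ when all transition probabilities are at least
$\gamma=\sigma\sqrt{2\log(kn^2L/\delta)}$. For $\gamma\le1/n$ this can
be arranged by mixing each row with the uniform distribution, which
changes the acceptance probabilities by at most $nL\gamma$.

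\subsection{Examples}

The perturbation cannot be much smaller than we allow. Take Model I
with $h=0$ and standard Gaussian label noise. The expected relative
entropy between $m$ examples labeled by $\widetilde A$ and $m$ examples
labeled by $A$ is at most $m\sigma^2B^2/2$. A polynomial-time learner
for superpolynomially small $\sigma$ would therefore learn unperturbed
DFAs under the uniform distribution, which is impossible under the
assumption of \cite{DV21}.

The perturbation does not make short suffixes sufficient. Let
$\Sigma=\{a,b\}$, let $\A_{t,a}$ be the cyclic shift of $\R^n$ and let
$\A_{t,b}$ be the identity. The column of the Hankel matrix indexed by
a suffix depends only on its length and its number of $a$'s. Whatever
the final weights, the block formed by all suffixes of length at most
$j$ has rank at most $(j+1)^2$. It needs $2^{\Omega(\sqrt n)}$ columns
to reach rank $n$.

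\section{Tangent Spaces and Shrinkage}\label{sec:tools}

Throughout this section $\cE=\cE_1\otimes\cdots\otimes\cE_t$. For
$w\in\cE$ let $\cL_s$ and $\cR_s$ be the column space and the row space
of $\Hk_s(w)$, and put $\cL_0=\cR_t=\R$. The \emph{tangent space} at
$w$ is
\[
T(w)=\sum_{s=1}^t\cL_{s-1}\otimes\cE_s\otimes\cR_s\enspace.
\]
If $w$ is explicit and $\rank(w)\le R$ with $R\ge1$, then $T(w)$ is
spanned by at most $tkR^2$ explicit functions of width at most $R$,
which are found in polynomial time. Let $P_s$ and $Q_s$ be the
orthogonal projections of $\cE$ onto
$\cL_s\otimes\cE_{s+1}\otimes\cdots\otimes\cE_t$ and
$\cE_1\otimes\cdots\otimes\cE_s\otimes\cR_s$. The next lemma is a
consequence of the decomposition used in \cite{LOV15}.

\begin{lemma}\label{lem:tangent}
For all $w,\varphi\in\cE$,
\[
\dist(\varphi,T(w))^2\le\sum_{s=1}^{t-1}
\norm{(I-P_s)(I-Q_s)\varphi}^2\enspace.
\]
\end{lemma}
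\begin{proof}
Since $\cL_s\subseteq\cL_{s-1}\otimes\cE_s$, the ranges of
$I=P_0,P_1,\ldots,P_{t-1}$ decrease. The projection $Q_s$ commutes with
$P_{s-1}$ and $P_s$, because it acts on other tensor factors. Write
\[
\varphi=P_{t-1}\varphi+\sum_{s=1}^{t-1}(P_{s-1}-P_s)Q_s\varphi
+\sum_{s=1}^{t-1}(P_{s-1}-P_s)(I-Q_s)\varphi\enspace.
\]
The first two terms lie in $T(w)$. The summands of the third are
mutually orthogonal, and the $s$th one equals
$P_{s-1}(I-P_s)(I-Q_s)\varphi$.
\end{proof}

\begin{lemma}\label{lem:curve}
If $w\colon\R\to\cE$ is Lipschitz, then $w'(\theta)\in T(w(\theta))$
for almost every $\theta$.
\end{lemma}
\begin{proof}
Fix $s$ and $r$, and let
$E=\{\theta\colon\rank\Hk_s(w(\theta))=r\}$. Let $\theta\in E$ be a
point of differentiability, and choose bases in which
$\Hk_s(w(\theta))$ is diagonal with non-zero entries
$\lambda_1,\ldots,\lambda_r$. Suppose that
$(I-P_s)(I-Q_s)w'(\theta)\ne0$, the projections being those of
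$w(\theta)$. Then $\Hk_s(w'(\theta))$ has an entry $c\ne0$ in a
position $(i,j)$ with $i,j>r$. The minor on rows $1,\ldots,r,i$ and
columns $1,\ldots,r,j$ vanishes at $\theta$ and has derivative
$\lambda_1\cdots\lambda_rc\ne0$. So the rank exceeds $r$ in a punctured
neighborhood of $\theta$, and $\theta$ is isolated in $E$. A set of
reals has countably many isolated points, and $w$ is differentiable
almost everywhere. The claim now follows from Lemma~\ref{lem:tangent}.
\end{proof}

Fix $\tau>0$. Let $S_s\colon\cE\to\cE$ replace each singular value
$\lambda$ of $\Hk_s(w)$ with $\max\{\lambda-\tau,0\}$, keeping the
singular vectors. The \emph{shrinkage map} is
$S=S_{t-1}\circ\cdots\circ S_1$, which is the identity if $t=1$.

\begin{lemma}\label{lem:shrink}
The map $S$ is $1$-Lipschitz and is computable in polynomial time on
explicit functions. Moreover $\rank(S(w))\le\norm w^2/\tau^2$, and
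every $\varphi$ of rank at most $n$ satisfies
\[
|\ip{w-S(w)}\varphi|\le t\tau\sqrt n\,\norm\varphi\enspace.
\]
\end{lemma}
\begin{proof}
The map $S_s$ is the proximal map of $\tau$ times the trace norm of
$\Hk_s$ \cite{CCS10}, so it is $1$-Lipschitz. It fixes $0$, so it does
not increase norms. At most $\norm w^2/\tau^2$ singular values exceed
$\tau$, which bounds the rank of $\Hk_s$ right after step $s$. The
shrunk matrix is obtained from $\Hk_s(w)$ by a multiplication on the
left, and also by a multiplication on the right. The first acts on the
first $s$ factors and cannot increase the rank of $\Hk_{s'}$ for
$s'\ge s$. The second gives the same conclusion for $s'\le s$. Thus no
step increases any rank, which proves the claims on the rank and the
running time. Finally, $w-S(w)$ is a sum of $t-1$ increments. The
matrix $\Hk_s$ of the $s$th increment has operator norm at most $\tau$,
and $\Hk_s(\varphi)$ has trace norm at most $\sqrt n\norm\varphi$.
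\end{proof}

The following lemma is the core of the paper. It replaces a space $U$
of any dimension with a tangent space, at an additive cost. The factor
in front of $\dist(\varphi,U)^2$ is exactly one, and nothing is assumed
about $w_0$.

\begin{lemma}\label{lem:key}
Let $U\subseteq\cE$ be a subspace, let $w_0\in\cE$, and let
$\varphi\in\cE$ have rank at most $n$. For
$\theta\sim\cN(0,\varsigma^2)$,
\[
\E\Big[\dist\big(\varphi,T(S(w_0+\theta\,\Pi_U\varphi))\big)^2\Big]
\le\dist(\varphi,U)^2+\frac{2t\tau\sqrt n\,\norm\varphi}{\varsigma}
\enspace.
\]
\end{lemma}
\begin{proof}
Put $u=\Pi_U\varphi$, $w(\theta)=S(w_0+\theta u)$ and
$F(\theta)=\ip{w_0+\theta u-w(\theta)}\varphi$. By
Lemma~\ref{lem:shrink}, $w$ is $\norm u$-Lipschitz and
$|F|\le t\tau\sqrt n\norm\varphi$. For almost every $\theta$ we have
$F'(\theta)=\norm u^2-\ip{w'(\theta)}\varphi$ and, by
Lemma~\ref{lem:curve},
\begin{align*}
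\dist(\varphi,T(w(\theta)))^2
&\le\norm{\varphi-w'(\theta)}^2
\le\norm\varphi^2-2\big(\norm u^2-F'(\theta)\big)+\norm u^2\\
&=\dist(\varphi,U)^2+2F'(\theta)\enspace.
\end{align*}
Since $F$ is bounded and Lipschitz, integration by parts gives
$\E[F'(\theta)]=\E[\theta F(\theta)]/\varsigma^2\le\sup|F|/\varsigma$.
\end{proof}

\section{Recovering the States of a Layered Automaton}\label{sec:layered}

In this section a function of the first $t$ symbols is also regarded as
a function on $\Sigma^L$, so that $\cH_0\subset\cdots\subset\cH_L$. We
show that if every state leaves a small random trace in an otherwise
arbitrary label, then all the states can be recovered.

\begin{theorem}\label{thm:layered}
Let $\Phi_0,\ldots,\Phi_L$ be the state maps of a $B$-bounded layered
WFA of width $n$, let $h\in\cH_L$ be arbitrary, and let
$\vg=(\vg_0,\ldots,\vg_L)\sim\cN(0,\sigma^2\mat I)$. Suppose that for
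every $\vg$ in some set of admissible outcomes, the examples come from
an $M$-bounded distribution with marginal $D^{=L}$ and regression
function
\begin{equation}\label{eq:yg}
y_\vg=h+\sum_{t=0}^L\Phi_t\vg_t\enspace.
\end{equation}
There is an algorithm that, for any $\varepsilon,\delta\in(0,1)$, runs
in time polynomial in $n,k,L,B,M,1/\sigma,1/\varepsilon,1/\delta$ and
returns explicit subspaces $V_t\subseteq\cH_t$, containing the
constants, such that with confidence $1-\delta$
\begin{equation}\label{eq:states}
\sum_{t=0}^L\sum_{j=1}^n\dist(\Phi_t\ve_j,V_t)^2\le\varepsilon^2\enspace.
\end{equation}
\end{theorem}

Let $\cK_t^0\subset\cK_t$ be the space of functions of mean zero and
let $\cH_t^0=\cH_{t-1}\otimes\cK_t^0$. Then
$\cH_t=\cH_{t-1}\oplus\cH_t^0$ is an orthogonal decomposition. Set
\[
\tau=\frac{\delta\varepsilon^2\sigma}{16\,n^{3/2}L^3B^4}\enspace,
\qquad
R=\frac{4L(M^2+1)}{\delta\tau^2}\enspace.
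\]
The algorithm starts from $V_0=\cH_0$ and performs the following steps
for $t=1,\ldots,L$.
\begin{enumerate}
\item Let $U_t=V_{t-1}\otimes\cK_t^0$ and $N=\dim U_t$.
\item Estimate $\Pi_{U_t}y_\vg$ as in Lemma~\ref{lem:proj}, from
  $m=\lceil(2LNM/\delta)^2\rceil$ fresh examples. Add an independent
  Gaussian vector $\xi_t\in U_t$ with covariance $\mat I/N$, and call
  the result $w_t$. Abort if $\norm{w_t}^2>R\tau^2$.
\item Let $V_t=V_{t-1}\oplus T(S(w_t))$, where $S$ and $T$ are taken in
  the tensor space $\cH_t^0$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:layered}}

By Lemma~\ref{lem:shrink}, $S(w_t)$ has rank at most $R$. Hence each
$V_t$ is spanned by at most $1+L^2kR^2$ explicit functions of width at
most $R$, and the running time is polynomial.

We first analyze the \emph{ideal process}, which never aborts and uses
$w_t=\Pi_{U_t}y_\vg+\xi_t$. It is defined by \eqref{eq:yg} for every
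$\vg$, admissible or not. For this process let
\[
\Delta_t(\vv)=\E\big[\dist(\Phi_t\vv,V_t)^2\big]\enspace,
\]
where the expectation is over $\vg$ and the vectors $\xi_s$. Note that
$\Delta_0=0$.

\begin{lemma}\label{lem:step}
Let $\eta=4L\sqrt nB^2\tau/\sigma$. For all $1\le t\le L$ and
$\vv\in\R^n$,
\[
\Delta_t(\vv)\le\E_{a\sim D_t}\big[\Delta_{t-1}(\A_{t,a}\vv)\big]
+\eta\norm\vv^2\enspace.
\]
\end{lemma}
\begin{proof}
By homogeneity we may assume $\norm\vv=1$. Let
$\bar\A=\E_{a\sim D_t}[\A_{t,a}]$ and split
\[
\Phi_t\vv=\bar\varphi+\varphi\enspace,\qquad
\bar\varphi=\Phi_{t-1}\bar\A\vv\in\cH_{t-1}\enspace,\qquad
\varphi\in\cH_t^0\enspace.
\]
The function $\varphi(x)=\Phi_{t-1}(x)(\A_{t,x_t}-\bar\A)\vv$ has rank
at most $n$, and $\norm\varphi\le\norm{\Phi_t\vv}\le B$.

Let $\mat d=(\mat d_0,\ldots,\mat d_L)$ have blocks $\mat d_t=\vv$,
$\mat d_{t-1}=-\bar\A\vv$, and zero elsewhere. Then
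$1\le\norm{\mat d}\le2B$. Write $\vg=\vg^\perp+\theta\mat d$ with
$\vg^\perp$ orthogonal to $\mat d$. The variable $\theta$ is a centered
Gaussian independent of $\vg^\perp$, with standard deviation
$\varsigma=\sigma/\norm{\mat d}\ge\sigma/(2B)$. By \eqref{eq:yg},
\[
y_\vg=y_{\vg^\perp}+\theta\varphi\enspace.
\]
The function $\varphi$ is orthogonal to $\cH_{t-1}$, which contains
$U_1,\ldots,U_{t-1}$. Therefore the first $t-1$ rounds do not depend on
$\theta$. Condition on $\vg^\perp$ and $\xi_1,\ldots,\xi_t$. This fixes
$V_{t-1}$ and $U_t$, leaves the law of $\theta$ unchanged, and gives
\[
w_t=(\Pi_{U_t}y_{\vg^\perp}+\xi_t)+\theta\,\Pi_{U_t}\varphi\enspace.
\]
Lemma~\ref{lem:key}, applied in $\cH_t^0$, yields
\begin{align*}
\E_\theta\big[\dist(\Phi_t\vv,V_t)^2\big]
&=\dist(\bar\varphi,V_{t-1})^2
  +\E_\theta\big[\dist(\varphi,T(S(w_t)))^2\big]\\
&\le\dist(\bar\varphi,V_{t-1})^2+\dist(\varphi,U_t)^2+\eta\\
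&=\dist(\Phi_t\vv,V_{t-1}\otimes\cK_t)^2+\eta\\
&=\E_{a\sim D_t}\big[\dist(\Phi_{t-1}\A_{t,a}\vv,V_{t-1})^2\big]+\eta
\enspace.
\end{align*}
Averaging over the conditioning proves the lemma.
\end{proof}

Iterating Lemma~\ref{lem:step} and using $B$-boundedness, we obtain
\[
\Delta_t(\vv)\le\eta\sum_{s=1}^t
\E_x\norm{\A_{s+1,x_{s+1}}\cdots\A_{t,x_t}\vv}^2
\le LB^2\eta\norm\vv^2\enspace.
\]
For the ideal process, the left side of \eqref{eq:states} thus has
expectation at most $nL^2B^2\eta=\delta\varepsilon^2/4$. By Markov's
inequality, \eqref{eq:states} fails with probability at most
$\delta/4$.

It remains to compare the algorithm with the ideal process. Fix an
admissible $\vg$. In the ideal process $\E\norm{w_t}^2\le M^2+1$, so
the condition for aborting is met in some round with probability at
most $\delta/4$. Next suppose that the two processes agree before round
$t$, and let $e$ be the error of the estimate in step~2. Given $e$, the
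two versions of $w_t$ are Gaussian with covariance $\mat I/N$, and
their means differ by $e$. By Pinsker's inequality their total
variation distance is at most $\sqrt N\norm e/2$. By
Lemma~\ref{lem:proj} this has expectation at most
$NM/(2\sqrt m)\le\delta/(4L)$. The processes can therefore be coupled
so that, except with probability $\delta/4$, they agree until the
algorithm stops. The three failure probabilities sum to less than
$\delta$. \qed

\section{Recovering the States of a General Automaton}\label{sec:general}

In Model III the same perturbation appears at every length, so the
independence used in Lemma~\ref{lem:step} is lost. We replace it with a
statement that holds for all estimates at once. Let $y_t\in\cH_t$ be
the restriction of $f_{\widetilde A}$ to $\Sigma^t$, and define on
$\Sigma^t$ the forward and backward state functions
\[
\varphi_{t,j}(x)=\widetilde\va^\top\A_x\ve_j\enspace,\qquad
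\psi_{t,j}(x)=\ve_j^\top\A_x\widetilde\vb\enspace.
\]

\begin{theorem}\label{thm:general}
There is a number $K=O(n^7L^{5/2}/(\sigma\delta))$ such that, in Model
III, the following holds with probability at least $1-\delta$. For all
$1\le t\le L$, all $j\le n$ and every $w\in\cH_t$,
\[
\max\big\{\dist(\varphi_{t,j},T(w)),\ \dist(\psi_{t,j},T(w))\big\}
\le K\norm{w-y_t}\enspace.
\]
\end{theorem}

No singular value of the automaton appears in $K$.

\subsection{Proof of Theorem~\ref{thm:general}}

We need a quantitative form of the lemma of Flanders.

\begin{lemma}\label{lem:pencil}
Let $\mY_0$ and $\mF$ be matrices of the same size and of rank at most
$n$, and let $\mY=\mY_0+\theta\mF$ with $\theta\sim\cN(0,\sigma^2)$.
With probability at least $1-\delta$ there are matrices $\mX$ and
$\mX'$ of operator norm at most $24(2n)^6/(\sigma\delta)$ such that
$\mF=\mX\mY+\mY\mX'$.
\end{lemma}
\begin{proof}
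After restricting to the spans of the rows and of the columns of
$\mY_0$ and $\mF$, and padding with zeros, we may assume that both
matrices are $d\times d$ with $d=2n$. For $1\le r\le d$ let
$\Lambda_r(\theta)$ be the matrix of $r\times r$ minors of
$\mY_0+\theta\mF$. Its entries are polynomials of degree at most $d$,
it has at most $2^d$ rows, and its operator norm is the product of the
$r$ largest singular values of $\mY_0+\theta\mF$. The polynomial
$q_r=\trace\big((\Lambda_r\Lambda_r^\top)^d\big)$ has degree at most
$2d^2$, and on the real line
\[
\normop{\Lambda_r}\le q_r^{1/(2d)}\le\sqrt2\,\normop{\Lambda_r}\enspace.
\]
Those $q_r$ that are not identically zero have at most $2d^3$ complex
roots in total. The density of $\theta$ is at most $1/(2\sigma)$. So
with probability at least $1-\delta$, the point $\theta$ is at distance
at least $\rho=\sigma\delta/(2d^3)$ from all these roots. Fix such a
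$\theta$.

For real $\theta'$ with $|\theta'-\theta|\le\rho/(2d)$, factoring $q_r$
gives $q_r(\theta')\le(1+1/(2d))^{2d^2}q_r(\theta)$. Hence
$\normop{\Lambda_r(\theta')}\le3\normop{\Lambda_r(\theta)}$. Choose
orthonormal bases in which $\mY=\diag(\lambda_1,\ldots,\lambda_d)$ with
$\lambda_1\ge\cdots\ge\lambda_d\ge0$; this does not affect these norms.
Bernstein's inequality states that $|p'(0)|\le d\max_{[-1,1]}|p|$ for a
polynomial $p$ of degree at most $d$. It follows that the derivative at
$\theta$ of every $r\times r$ minor has absolute value at most
\begin{equation}\label{eq:minor}
\kappa\,\lambda_1\cdots\lambda_r\enspace,\qquad
\kappa=6d^2/\rho\enspace.
\end{equation}

We claim that $|\mF_{ij}|\le2\kappa\lambda_{\min\{i,j\}}$ for all
$i,j$. Let $r_0=\rank\mY$ and $r=\min\{i,j\}$.
\begin{itemize}
\item If $r>r_0$, the minor on rows $1,\ldots,r_0,i$ and columns
  $1,\ldots,r_0,j$ has derivative
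  $\lambda_1\cdots\lambda_{r_0}\mF_{ij}$. Since $\lambda_{r_0+1}=0$,
  \eqref{eq:minor} gives $\mF_{ij}=0$.
\item If $r\le r_0$ and $i\ne j$, the minor on rows $1,\ldots,r-1,i$
  and columns $1,\ldots,r-1,j$ has derivative
  $\lambda_1\cdots\lambda_{r-1}\mF_{ij}$. Thus
  $|\mF_{ij}|\le\kappa\lambda_r$.
\item If $i=j=r\le r_0$, the leading principal minor of order $r$ has
  derivative $\lambda_1\cdots\lambda_r\sum_{l\le r}\mF_{ll}/\lambda_l$.
  Each such partial sum is at most $\kappa$ in absolute value, so
  $|\mF_{rr}|\le2\kappa\lambda_r$.
\end{itemize}
Put $\mX_{ij}=\mF_{ij}/\lambda_j$ for $i>j$ and
$\mX'_{ij}=\mF_{ij}/\lambda_i$ for $i\le j$, with $0/0=0$ and all other
entries zero. Then $\mF=\mX\mY+\mY\mX'$, and both matrices have norm at
most $2\kappa d=24d^6/(\sigma\delta)$.
\end{proof}

Fix $s<t\le L$ and $j\le n$. Let $\theta$ be the perturbation of the
$j$th final weight, and condition on all the other perturbations. Then
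$\mY=\Hk_s(y_t)$ has the form $\mY_0+\theta\mF$ with
$\mF=\Hk_s(\varphi_{t,j})$, and both $\mY_0$ and $\mF$ have rank at
most $n$. The $j$th initial weight gives the same form with
$\mF=\Hk_s(\psi_{t,j})$. Apply Lemma~\ref{lem:pencil} to these at most
$2nL^2$ cases, each with failure probability $\delta/(2nL^2)$. This
bounds all the norms of $\mX$ and $\mX'$ by some
$K_0=O(n^7L^2/(\sigma\delta))$.

Now take any $w\in\cH_t$ and write
\[
\mF=\mX\Hk_s(w)+\Hk_s(w)\mX'+\mX\Hk_s(y_t-w)+\Hk_s(y_t-w)\mX'\enspace.
\]
The projection $(I-P_s)(I-Q_s)$ associated with $w$ annihilates the
first two terms. The sum of the other two has Frobenius norm at most
$2K_0\norm{w-y_t}$. Lemma~\ref{lem:tangent} gives the theorem with
$K=2K_0\sqrt L$. \qed

\section{Learning and Running Time Bounds}\label{sec:bounds}

We can now state the guarantees for the three models. The algorithms
are given the parameters that appear in their running times, and each
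returns a layered WFA of polynomial size. We have not tried to optimize
the degrees of the polynomials.

\begin{theorem}\label{thm:learn}
Let $L\ge2$ and $\varepsilon,\delta\in(0,1)$. In each case below there
is an algorithm that uses only random examples and returns a function
$\widehat f$ with the stated property, with confidence $1-\delta$.
\begin{enumerate}
\item In Model I, let $\mathcal F_r$ be the class of functions computed
  by layered WFAs that have the initial and transition weights of $A$
  and any final vectors of norm at most $r$. In time polynomial in
  $n,k,L,B,M,r,1/\sigma,1/\varepsilon,1/\delta$,
  \[
  \norm{\widehat f-y}_D\le\inf_{f\in\mathcal F_r}\norm{f-y}_D
  +\varepsilon\enspace.
  \]
  If $\ell$ is convex and $\mu$-Lipschitz in its first argument, with
  computable subgradients, one can instead obtain
  $\fL_D(\widehat f)\le\inf_{f\in\mathcal F_r}\fL_D(f)+\varepsilon$, in
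  time that is also polynomial in $\mu$.
\item In Model II, $\norm{\widehat f-\widetilde f}_D\le\varepsilon$ in
  time polynomial in $n,k,L,1/\sigma,1/\varepsilon,1/\delta$.
\item In Model III,
  $\norm{\widehat f-f_{\widetilde A}}_D\le\varepsilon$ in time
  $(nkLB/(\sigma\delta))^{O(\log L)}M^2/\varepsilon^2$.
\end{enumerate}
\end{theorem}

For $r=B+\sigma\sqrt{n(L+1)/\delta}$, the class $\mathcal F_r$ contains
$f_{\widetilde A}$ with probability at least $1-\delta$. When $h=0$,
the first part therefore learns the perturbed automaton itself.

\begin{proof}
\emph{Part 1.} Given an example $(x,z)$ with $|x|=t$, append symbols
drawn from $D_{t+1},\ldots,D_L$ and multiply the label by $L+1$. The
new string has law $D^{=L}$ and is independent of $t$. So the new
distribution is $(L+1)M$-bounded, and its regression function is
$\sum_{t=0}^Ly(x_1\cdots x_t)$. This has the form \eqref{eq:yg}, where
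the first term collects the contributions of $h$ and of the unperturbed
vectors $\vb_t$. Run the algorithm of Theorem~\ref{thm:layered} with
parameters $\varepsilon'$ and $\delta/2$. Let $V$ be the space of
functions on $\Sigma^{\le L}$ whose restriction to each $\Sigma^t$ lies
in $V_t$. By \eqref{eq:states} and the Cauchy--Schwarz inequality,
every $f\in\mathcal F_r$ satisfies
$\norm{f-\Pi_Vf}_D\le r\varepsilon'$. Hence
\[
\norm{\Pi_Vy-y}_D\le\norm{\Pi_Vf-y}_D
\le\norm{f-y}_D+r\varepsilon'\enspace.
\]
Take $\varepsilon'\le\varepsilon/(2r)$, and estimate $\Pi_Vy$ to within
$\varepsilon/2$ from fresh examples, using Lemma~\ref{lem:proj} and
Markov's inequality.

For a Lipschitz loss, note that $\norm{\Pi_Vf}_D\le rB$ and
$\fL_D(\Pi_Vf)\le\fL_D(f)+\mu r\varepsilon'$. It is thus enough to
minimize $\fL_D$ over the ball of radius $rB$ in $V$. In an orthonormal
basis of $V$, the stochastic subgradients have second moment at most
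$\mu^2\dim V$. Averaged projected stochastic gradient descent then has
expected excess loss $O(rB\mu\sqrt{\dim V/m})$ after $m$ examples
\cite{NJLS09}, and Markov's inequality concludes the argument.

\emph{Part 2.} Let $\vg_t^\top$ be the average of the $kn$ rows of the
matrices $\mat G_{t,a}$, $a\in\Sigma$, and let
$\mP'_{t,a}=\widetilde\mP_{t,a}-\one\vg_t^\top\mC$. The mean of
i.i.d.\ Gaussian vectors is independent of their deviations from the
mean. So after conditioning on all the matrices $\mP'_{t,a}$, the
vectors $\vg_t$ are independent with law
$\cN(0,\sigma^2\mat I/(kn))$. We may assume that some value of these
vectors is admissible, since otherwise there is nothing to prove.

We have $\mC\widetilde\mP_{t,a}=\mC\mP'_{t,a}$, and every matrix $\mX$
with $\mX\one=\one$ satisfies $\mC\mX=\mC\mX\mC$. Therefore
\[
\Psi_t(x):=\mC\widetilde\mP_{t+1,x_{t+1}}\cdots\widetilde\mP_{L,x_L}\vb
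=(\mC\mP'_{t+1,x_{t+1}})\cdots(\mC\mP'_{L,x_L})\,\mC\vb
\]
does not depend on the vectors $\vg_s$. The maps
$\Psi_L^\top,\ldots,\Psi_1^\top$ are the state maps of a layered WFA of
length $L-1$ that reads $x_L,\ldots,x_2$. With zero final vectors this
WFA is $\sqrt n$-bounded, because a product of stochastic matrices has
operator norm at most $\sqrt n$ and maps $[0,1]^n$ into itself.

A row vector $\pi$ whose entries sum to one satisfies
$\pi\widetilde\mP_{t,a}=\pi\mP'_{t,a}+\vg_t^\top\mC$. Applying this at
each step gives
\[
\widetilde f(x)=\va^\top\mP'_{1,x_1}\cdots\mP'_{L,x_L}\vb
+\sum_{t=1}^L\vg_t^\top\Psi_t(x)\enspace.
\]
If we delete $x_1$ from each example and reverse the string, the
regression function has the form \eqref{eq:yg}, with $M=1$. Run the
algorithm of Theorem~\ref{thm:layered} with parameters
$\varepsilon'=\varepsilon/(2\sqrt L)$ and $\delta/2$. Let $W_t$ be the
space of functions of $x_{t+1},\ldots,x_L$ that it returns for
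$\Psi_t$.

Inserting $\mat I=\mC+\one\one^\top/n$ after each matrix in the
definition of $\widetilde f$, from left to right, gives
\[
\widetilde f(x)=\frac{\one^\top\vb}n+\sum_{t=1}^Lc_t(x_t)\Psi_t(x)\enspace,
\]
where $c_1(a)=\va^\top\widetilde\mP_{1,a}$ and
$c_t(a)=\one^\top\widetilde\mP_{t,a}/n$ for $t\ge2$. For an admissible
outcome these are probability vectors, so their norm is at most one. By
\eqref{eq:states} and the Cauchy--Schwarz inequality, $\widetilde f$ is
within $\sqrt L\varepsilon'=\varepsilon/2$ of the explicit space
$\sum_t\cK_t\otimes W_t$. It remains to estimate the projection onto
this space by Lemma~\ref{lem:proj}.

\emph{Part 3.} We compute estimates $\widehat y_t$ of $y_t$ in order of
increasing $t$. Each projection below is estimated from fresh examples
to within $\zeta$ in the norm of $\cH_t$, with failure probability
$\delta/(3(L+1))$. For $t\le1$ let $\widehat y_t$ be the estimated
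projection of $y_t$ onto all of $\cH_t$. For $t\ge2$ put
$a=\lfloor t/2\rfloor$ and $b=\lceil t/2\rceil$. Estimate the
projection of $y_t$ onto
\[
U_t=T(\widehat y_a)\otimes T(\widehat y_b)\enspace,
\]
and round the result to rank $n$ to obtain $\widehat y_t$. Since
$\dim U_t\le(Lkn^2)^2$, Lemma~\ref{lem:proj} shows that the total time
is $\mathrm{poly}(n,k,L,1/\delta)M^2/\zeta^2$.

With probability at least $1-2\delta/3$, the conclusion of
Theorem~\ref{thm:general} holds with parameter $\delta/3$, and both
$\widetilde\va$ and $\widetilde\vb$ have norm at most
$B_1=B+\sqrt{6n/\delta}$. All the state functions then have norm at
most $BB_1$. Let $e_t=\norm{\widehat y_t-y_t}$. From the identity
$y_t=\sum_j\varphi_{a,j}\otimes\psi_{b,j}$ we get
$\dist(y_t,U_t)\le nBB_1K(e_a+e_b)$. Since $\rank(y_t)\le n$, the bound
\eqref{eq:round} gives
\[
e_t\le(1+\sqrt L)\big(nBB_1K(e_a+e_b)+\zeta\big)\enspace.
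\]
By induction, $e_t\le K_1^{\lceil\log_2t\rceil}\zeta$ for $t\ge1$,
where $K_1=(1+\sqrt L)(2nBB_1K+1)$. Choose
$\zeta=\varepsilon K_1^{-\lceil\log_2L\rceil}$, and return the function
that equals $\widehat y_t$ on each $\Sigma^t$.
\end{proof}

\section{Conclusion}

The bounds of \cite{BM16} show that weighted automata need few
examples. We have shown that under product distributions they also need
little computation, once the adversary loses exact control of the
weights. No informative Hankel block has to be supplied. The learner
builds its own features as tangent spaces, and the analysis involves no
condition number.

Three limitations remain. For automata with cycles and a single
perturbation shared by all lengths, our running time is
quasi-polynomial and the regression function must be exactly that of
the perturbed automaton. In the layered case the misspecification may
be arbitrary, but it must be fixed before the perturbation is drawn.
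Finally, our proofs rely on the tensor structure of a product
distribution. It is open whether hidden Markov models over a binary
alphabet, which generate their own inputs, can be learned in smoothed
polynomial time.

\end{document}
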